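\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\sc Proof.}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{The price of fast convergence in the Hegselmann--Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}\small
Keywords: opinion dynamics, Hegselmann--Krause model, strategic agents, switching costs\\
MSC: 39A60, 91D10, 93C55
\end{center}
\noindent\rule{\textwidth}{0.3mm}
\begin{abstract}
\noindent
Strategic agents can speed up the one-dimensional Hegselmann--Krause dynamics of $n$ agents. We ask how often they have to adopt a new opinion in order to do so. If this may happen $k$ times in total, where $1\le k\le n$ and several strategic agents may act at once, then the worst-case optimal convergence time is $\Theta((n/k)^3)$. The lower bound rests on the recent cubic example of Ye and Goel. If the budget is instead charged for every time step in which a strategic agent is present, then the same law holds for $k\le n^{1/3}$, but fails for $n^{3/7+\varepsilon}\le k\le cn$, where $c>0$ is a constant. For this second kind of cost the exact order beyond $k=n^{1/3}$ is left open.
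\end{abstract}
\noindent\rule{\textwidth}{0.3mm}

\section{Introduction}

In the Hegselmann--Krause model \cite{HK} each of $n$ agents holds a real opinion and replaces it, in every time step, by the mean of all opinions at distance at most $1$. After finitely many steps nothing moves any more. The number of steps is in $O(n^3)$ by \cite{BBCN,MT}. Building on an example from \cite{KurzLong}, Wedin and Hegarty \cite{WH} found configurations that need $\Omega(n^2)$ steps, and Ye and Goel \cite{YG} have recently raised this to $\Omega(n^3)$.

Strategic agents, who may announce any opinion they like, were introduced in \cite{campaign} as a model for campaigns; see \cite{CSV} for a related external agent. Kurz \cite{Kurz} used them to shorten the convergence time. He showed that one strategic agent can guarantee $O(n^2)$ steps, that $n^\alpha+12$ of them can guarantee $O(n^{2-2\alpha})$ steps for $0\le\alpha\le1$, and that $9n$ of them can guarantee two steps. In these results the strategic agents may change their opinions in every step at no cost, and none of them comes with a sublinear bound on the total effort. Limited means of control have been studied for other models and aims, e.g.\ sparse controls that prevent clustering in continuous time \cite{PPT} and stubborn agents that shift an equilibrium on a fixed network \cite{HZ}.

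Here we ask how often the strategic agents have to adopt a new opinion. Calling such an event a \emph{move}, we show that with $k$ moves in total, $1\le k\le n$, the worst-case optimal convergence time on the line is
$$
  \Theta\big((n/k)^3\big).
$$
The strategic agents know all opinions, and only the budget limits how many of them act at the same time. We also consider the stricter accounting in which every time step of every active strategic agent, a \emph{placement}, is paid for. With $k$ placements the time is in $O\big((n/k)^3+n(n/k)^{3/2}\big)$, so the cubic law survives for $k\le n^{1/3}$. In particular, $\Theta(n^{1/3})$ placements are necessary and sufficient for a quadratic convergence time. For $k\le cn$ we also prove the lower bound $\Omega\big(n(n/k)^{5/4}/\log^2(n/k)\big)$, which separates the two kinds of cost. We are not aware of earlier work on either trade-off.

The bound $(n/k)^3$ is what one would get by splitting the population into $k$ independent parts of equal size. Such a split need not be possible, since a few tight groups may contain almost all agents. We split the opinion space instead and then follow the leftmost agent of each part, as in \cite{BBCN,Kurz}. The main point is that this agent can only be slow if few edges join its $w$ neighbors to the other agents, and that this bottleneck can be broken at a cost of $O(wk/n)$. Pulling at an end of a configuration, splitting it with two groups of strategic agents, and the use of untouched copies for lower bounds are ideas from \cite{Kurz}.

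Section~\ref{sec_model} contains the model and the known facts that we use. Moves are treated in Section~\ref{sec_moves} and placements in Section~\ref{sec_placements}. Section~\ref{sec_conclusion} lists what remains open.

\section{The Hegselmann--Krause dynamics with a control budget}
\label{sec_model}

The non-strategic agents $1,\dots,n$ have starting opinions $x_1(0)\le\dots\le x_n(0)$. From now on the word \emph{agent} without an attribute refers to them. A \emph{control} is a sequence $S_0,S_1,\dots$ of finite multisets of real numbers, where $S_t$ lists the opinions of the strategic agents that are active at time $t$. Inactive strategic agents may be thought of as parked at a remote opinion. Let $\Phi_t(y)$ be the mean of all opinions in $[y-1,y+1]$ at time $t$, strategic or not, counted with multiplicity. The dynamics is
$$
  x_i(t+1)=\Phi_t(x_i(t)).
$$
Two agents of either kind are \emph{neighbors} if their opinions differ by at most $1$; everyone is his or her own neighbor. This relation, restricted to non-strategic agents, defines the \emph{influence graph}. A \emph{cluster} consists of all agents with a given opinion, and its \emph{weight} is their number. An agent is \emph{frozen} if all its non-strategic neighbors belong to its cluster. As in \cite{Kurz}, the \emph{convergence time} is the first time at which all agents are frozen. A time step with $S_t=\emptyset$ is called \emph{free}.

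\begin{definition}
A control uses $\sum_t|S_t\setminus S_{t-1}|$ \emph{moves} and $\sum_t|S_t|$ \emph{placements}, where $S_{-1}=\emptyset$ and the difference is one of multisets. We write $g(n,k)$ for the supremum, over all starting opinions of $n$ agents, of the least convergence time attainable with at most $k$ moves. The corresponding quantity for at most $k$ placements is $h(n,k)$.
\end{definition}

So a budget of $k$ moves amounts to $k$ strategic agents, each of whom voices a single opinion during a single interval of time. Charging also for withdrawals would at most double the cost. Clearly $g(n,k)\le h(n,k)$. Throughout we assume $n\ge2$, and all constants hidden in asymptotic notation are absolute.

The following elementary observations will mostly be used without comment.

\begin{proposition}
\label{prop_basic}
The function $\Phi_t$ is weakly increasing where it is defined, so the order of the agents is preserved. No agent moves by more than $1$ in one step. If an interval contains a group of agents and all their neighbors, then it still contains the group one step later. A group that lies in an interval of length $1$ and has no further neighbors forms a single cluster one step later.
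\end{proposition}

\begin{theorem}[{\cite{BBCN,MT} and \cite[Theorem 1.1]{YG}}]
\label{thm_cubic}
Without control the worst-case convergence time is $g(n,0)\in\Theta(n^3)$.
\end{theorem}

We also need the usual \emph{energy} $E(t)=\sum_{i,j=1}^n\min\{1,(x_i(t)-x_j(t))^2\}$, see \cite{RMF,BHT,Martinsson}. We repeat the standard computation in order to include strategic agents.

\begin{proposition}
\label{prop_energy}
We have $E(t+1)\le E(t)+2n|S_t|$. If the step is free and the agents of a set $V$ are pairwise neighbors at time $t$, then
$$
  E(t)-E(t+1)\ge4\Big(\sum_{j\in V}\big(x_j(t+1)-x_j(t)\big)\Big)^2.
$$
\end{proposition}
\begin{proof}
Let $\Delta_i$ be the displacement of agent $i$, and put $\Delta_i=0$ for strategic agents. If $i$ has $d_i$ neighbors, then in both cases $\Delta_i\sum_j(x_j-x_i)=d_i\Delta_i^2$, where $j$ runs over these neighbors. Summing over all ordered pairs of neighbors at time $t$ gives
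$$
  \sum(x_i+\Delta_i-x_j-\Delta_j)^2=\sum(x_i-x_j)^2-\sum(\Delta_i+\Delta_j)^2.
$$
The other pairs already have the maximal energy $1$. So the energy of all pairs, including those with strategic agents, drops by at least $\sum(\Delta_i+\Delta_j)^2$. The mixed pairs contribute between $0$ and $2n|S_t|$, which gives the first claim. The second follows from $\sum_{i,j\in V}(\Delta_i+\Delta_j)^2\ge4(\sum_{j\in V}\Delta_j)^2$.
\end{proof}

\section{Reducing the convergence time with few moves}
\label{sec_moves}

We begin with the lower bound.

\begin{lemma}
\label{lemma_copies}
For $1\le k\le n$ we have $g(n,k)\in\Omega((n/k)^3)$.
\end{lemma}
\begin{proof}
Since $g(n,k)\ge1$, we may assume that $n/k$ is large. Take $k+1$ copies of a slowest configuration of $\lfloor n/(k+1)\rfloor$ agents, in intervals at mutual distance more than $k+1$, and put the remaining agents equally far away. A control with $k$ moves uses at most $k$ positions. Split the union of the intervals and these positions at all gaps longer than $1$. By Proposition~\ref{prop_basic} different parts never interact. No part contains two copies, so some copy lies in a part without a strategic position. It evolves freely, and Theorem~\ref{thm_cubic} applies.
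\end{proof}

For the upper bound we use \emph{piles}, i.e., groups of strategic agents with a common opinion.

\begin{lemma}
\label{lemma_push}
Suppose that $x_j(t)\ge\lambda$ and that a pile of size $q\ge1$ is at $\lambda+1$ at time $t$. If $x_j(t)\le\lambda+2$, suppose further that $j$ has no other strategic neighbors and at most $D$ non-strategic neighbors, at most $q/4$ of which have a smaller index than $j$. Then
$$
  x_j(t+1)\ge\min\Big\{x_j(t),\lambda+\frac12\Big\}+\frac{q}{4(D+q)}.
$$
\end{lemma}
\begin{proof}
If $x_j(t)>\lambda+2$, then $x_j(t+1)>\lambda+1$. Otherwise let $y$ be the stated minimum. The members of the pile are neighbors of $j$ and exceed $y$ by at least $\frac12$. The neighbors of smaller index are at least $y-1$, and all others are at least $y$. So the differences to $y$ add up to at least $q/4$.
\end{proof}

If the assumptions persist and the pile stays for $\lceil2+2D/q\rceil$ steps, then $x_j>\lambda$ after each of these steps and $x_j\ge\lambda+\frac12$ at the end. We call this a \emph{push} of $j$ from $\lambda$. It costs $q$ moves. Pushes to the left are defined symmetrically.

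\begin{corollary}
\label{cor_contract}
Let a group of at most $\nu$ agents lie in a closed interval $I$ of length $L$, and suppose that nobody else comes within distance $1$ of $I$. For each integer $q\ge1$ the group can be frozen in $O((1+L)(1+\nu/q))$ steps with at most $2Lq$ moves, all inside $I$.
\end{corollary}
\begin{proof}
Push the first agent of the group from $\lambda=\min I$, $\min I+\frac12,\dots$ as long as $\lambda+1<\max I$. Then one free step suffices.
\end{proof}

\begin{lemma}
\label{lemma_blocks}
Let $\ell\ge200$. In $60$ steps and with $O(n/\ell)$ placements one can reach a state in which the agents lie in intervals of length at most $\ell$ at mutual distance at least $20$.
\end{lemma}
\begin{proof}
Averaging over the translates of $\ell\mathbb{Z}$, we find one that contains no starting opinion and has at most $160n/\ell$ agents within distance $80$. Let $p$ be one of its points and let $D$ be the number of agents that start within distance $80$ of $p$. No other agent comes within distance $20$ of $p$ in the first $60$ steps. If $D>0$, push the first agent to the right of $p$, if there is one, from $p,p+\frac12,\dots,p+\frac{19}2$ with $q=4D$. At the same time do the mirror image on the left. The pushed agents stay strictly on their sides of $p$, so neither is a neighbor of the other's pile, and Lemma~\ref{lemma_push} applies. Each push takes three steps. So at most $480D$ placements empty the interval $(p-10,p+10)$.
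\end{proof}

We call the resulting groups \emph{blocks}. Our strategic agents will stay within distance $6$ of the interval of the block they work on, so all blocks can be treated independently and at the same time.

Consider a block of $\nu$ agents that has not converged. Its \emph{front} is the non-frozen agent of smallest index, and the agents before the front are \emph{settled}. In free steps the settled agents stay frozen and the position of the front does not decrease.

\begin{definition}
A block is \emph{$\eta$-slow} if in the next four steps, provided that they are free, its front agent does not become frozen and moves by at most $\eta$.
\end{definition}

If $\eta<1$ and a block is not $\eta$-slow, then after four free steps it has converged or the position of its front has advanced by more than $\eta$.

For a slow block we use the following normalization. The present time is $0$, the front has index $1$, and $x_1(0)=0$. The settled agents then have non-positive indices and opinions below $-1$. In the free continuation, let $1,\dots,w_t$ be the neighbors of agent $1$ at time $t$, and let $e_t$ be the number of pairs of neighbors $i,j$ with $i\le w_t<j$.

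\begin{lemma}
\label{lemma_slow}
Let a block of $\nu$ agents be $\eta$-slow with $\eta\le1/(10\nu)$. Then in the free continuation
\begin{enumerate}
\item[(1)] $\sum_{i=1}^{w_t}x_i(t)\le\eta w_t\le\frac1{10}$ for $0\le t\le3$, and all terms of this sum are non-negative;
\item[(2)] $w_t\le w_{t+1}\le\frac{10}9w_t$ for $0\le t\le2$, and each of the agents $1,\dots,w_t$ has between $w_t$ and $\frac{10}9w_t$ neighbors at time $t$;
\item[(3)] $e_t\ge1$ and $e_t+(w_{t+1}-w_t)^2\le2\eta w_t^2$ for $0\le t\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in (1) equals $w_tx_1(t+1)$, and agent $1$ does not move to the left. This proves (1). Now let $t\le2$ and let $c_i$ be the number of neighbors of $i$ at time $t$ whose index exceeds $w_t$. For $1\le i\le w_t$ these neighbors are at most $1+\eta w_t$. As $\eta c_i\le1$, we get
$$
  x_i(t+1)\le\frac{w_tx_1(t+1)+c_i(1+\eta w_t)}{w_t+c_i}\le x_1(t+1)+1,
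$$
so $w_t\le w_{t+1}$.

All agents beyond $w_t$ have opinions above $1$ at time $t$. Hence for $1\le i\le w_{t+1}$ we have $c_i/(w_t+c_i)\le x_i(t+1)\le\frac1{10}$, which gives
$$
  c_i\le\frac{w_t}9\qquad\text{and}\qquad c_i\le\frac{10}9w_tx_i(t+1).
$$
The agents $i$ with $w_t<i\le w_{t+1}$ lie in $(1,\frac{11}{10}]$ at time $t$, since they move by at most $1$. So they are pairwise neighbors, and each has $c_i\ge w_{t+1}-w_t$. This completes (2). Summing over $i$ yields
$$
  e_t+(w_{t+1}-w_t)^2\le\sum_{i=1}^{w_{t+1}}c_i\le\frac{10}9\eta w_tw_{t+1}\le2\eta w_t^2.
$$
Finally, if $e_t=0$, then agent $1$ would be frozen at time $t+1$.
\end{proof}

The $e_0$ edges at the bottleneck can be covered by $2\sqrt{e_0}$ agents. Piles of about this size therefore outweigh the attraction across the bottleneck, however many agents lie on its two sides.

\begin{lemma}
\label{lemma_cut_moves}
Let $\ell\ge200$, $\nu\le\ell^2$ and $\eta=1/(10\ell^2)$. In an $\eta$-slow block of $\nu$ agents we have $w_0>\ell$. With $O(w_0/\ell)$ moves inside $[-1,6]$ one can reach, in $O(\nu)$ steps, a state in which all agents of index at most $w_0/2$ and all agents of opinion at most $2$ are frozen.
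\end{lemma}
\begin{proof}
Put $b=\lfloor\sqrt{e_0}\rfloor$. By Lemma~\ref{lemma_slow} we have $1\le b\le w_0/(2\ell)$. Let $i=w_0-b$, $j=w_0+b+1$ and $\xi=x_i(0)\in[0,\frac1{10}]$. If agent $j$ exists, then $x_j(0)>\xi+1$, since otherwise $e_0\ge(b+1)^2$.

\medskip\noindent\textbf{Step (1):} If $j$ exists, keep a pile of size $8b$ at $\xi-1$ and push $j$ from $\xi+1,\xi+\frac32,\dots,\xi+\frac92$ with $q=8b$ and $D=\nu$. As long as $x_i\le\xi$ and $x_j>\xi+1$, agent $j$ has at most $2b$ neighbors of smaller index, agent $i$ has at most $2b$ neighbors of larger index, and neither is a neighbor of the other's pile. By Lemma~\ref{lemma_push} and its mirror image the two inequalities persist, and the pushes succeed. Now, whether $j$ exists or not, the interval $(\xi,\xi+5)$ contains at most $2b$ agents.

\medskip\noindent\textbf{Step (2):} Withdraw the piles and choose $p\in(\xi+2,\xi+3)$ different from all opinions. For one step put piles of size $8b$ at $p-1$ and at $p+1$. For $y\in[p-1,p)$ the interval $[y-1,y+1]$ contains the left pile, not the right one, and at most $2b$ agents. So $\Phi_t(y)\le p-\frac35$. By monotonicity all agents to the left of $p$, among them $i$, end up at most at $p-\frac35$. Symmetrically, all others end up at least at $p+\frac35$.

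\medskip\noindent\textbf{Step (3):} At time $0$ at most one settled cluster was in $[\xi-2,-1)$. Let $a$ be its opinion at that time, or $a=\xi-1$ if there was none. Then $[a-1,a)$ contained no agent, and all our piles were at least $a$. So the agents below $a$ have not been influenced. We freeze the agents in $[a,p-\frac35]$ by Corollary~\ref{cor_contract} with $L\le5$ and $q=1$. Meanwhile the agents on the right stay at least $p+\frac35>2$.

\medskip
Altogether we have used $O(b)$ moves and $O(\nu)$ steps.
\end{proof}

\begin{theorem}
\label{thm_moves}
For $1\le k\le n$ we have $g(n,k)\in\Theta((n/k)^3)$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lemma_copies}. Let $\ell\ge200$ and apply Lemma~\ref{lemma_blocks}. We show that a block of $\nu$ agents in an interval $[\alpha,\beta]$ of length at most $\ell$ can be frozen in $O(\ell^3)$ steps with $O(\nu/\ell)$ moves. The total number of moves is then in $O(n/\ell)$, and the theorem follows with $\ell=Cn/k$ for a large constant $C$.

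If $\nu\ge\ell^2$, we use Corollary~\ref{cor_contract} with $q=\lceil\nu/\ell^2\rceil$.

Otherwise let $\eta=1/(10\ell^2)$ and repeat the following as long as there is a front and its position is at most $\beta$. If the block is $\eta$-slow, apply Lemma~\ref{lemma_cut_moves}; if not, let four free steps pass. The second case occurs $O(\ell/\eta)=O(\ell^3)$ times. The first case occurs $O(\ell)$ times, since it advances the front by at least $2$, and takes $O(\ell^2)$ steps each time. It increases the number of settled agents by at least $\lfloor w_0/2\rfloor$ and costs $O(w_0/\ell)$ moves, so the total cost is in $O(\nu/\ell)$.

If the front passes $\beta$, then Lemma~\ref{lemma_cut_moves} has been used, so $\nu>\ell$. The agents that are not settled then lie between the front and $\beta+6$. Corollary~\ref{cor_contract} with $q=1$ freezes them in $O(\ell^2)$ steps with $O(1)$ moves.
\end{proof}

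\section{Reducing the convergence time with few placements}
\label{sec_placements}

The piles of the previous section stay in place for a long time, which is expensive if placements are counted. We now break the bottleneck with two piles that are present for one step each. For this the front has to be slower, and the energy has to be nearly constant.

\begin{lemma}
\label{lemma_cut_placements}
Let $\ell\ge200$ and $\eta=1/(100(\ell^2+\nu\sqrt\ell))$. Suppose that a block of $\nu$ agents is $\eta$-slow and that four free steps would lower its energy by at most $\nu^2/\ell^3$. With at most $15w_1/\ell$ placements, at $-\frac12$ and at $2$, one can achieve the following. At time $2$ the agents beyond $w_1$ have opinions above $1$ and are disconnected from the others, and at time $3$ all agents of index at most $w_1$ are frozen.
\end{lemma}
\begin{proof}
We write $x$ for the free continuation and $\tilde x$ for the controlled one. Put $w=w_1$, $A=\{1,\dots,w\}$ and $b=w/\ell$. The choice of $\eta$ and Lemma~\ref{lemma_slow} give
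\begin{equation}
\label{eq_b}
  1\le2\eta w^2\le\frac{b^2}{50},\qquad \eta^2w^3\le\frac b{10^4},\qquad w-w_0\le\frac b7,\qquad w_2-w\le\frac b7.
\end{equation}
Let $A'$ be the set of agents $1\le i\le w_0$ with $x_i(1)\le1/\ell$. By Lemma~\ref{lemma_slow}(1) we have $|A\setminus A'|\le b/7+\eta w\ell\le b$.

\medskip\noindent\textbf{Step (1):} At time $0$ we put a pile of size $q$ at $-\frac12$. It influences the agents $1,\dots,w_0$, at most one settled cluster $K$, and nobody else. If $1\le i\le w_0$ has $d$ non-strategic neighbors, then $\frac9{10}w\le d\le\frac{10}9w$ and $\tilde x_i(1)=(dx_i(1)-q/2)/(d+q)$. Thus
$$
  -\frac q{2d}\le\tilde x_i(1)\le x_i(1)-\frac q{2(d+q)}.
$$
As $1\le b\le w/200$, this yields
\begin{align*}
  -\tfrac3\ell&\le\tilde x_i(1)\le x_i(1)-\tfrac1\ell&&\text{for }q=\lceil3b\rceil,\\
  -\tfrac1{10}&\le\tilde x_i(1)\le x_i(1)-\tfrac4\ell&&\text{for }q=\lceil10b\rceil.
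\end{align*}
We take the small pile, unless it would make $K$ a neighbor of agent $1$ at time $1$. In that case we take the large one. In both cases $\tilde x_i(1)\le0$ for $i\in A'$, and $A$ lies in $[-\frac1{10},\frac1{10}]$ at time $1$.

\medskip\noindent\textbf{Step (2):} At time $1$ we put a pile of size $\lceil3b\rceil$ at $2$. Agent $w$ is not a neighbor of this pile. Compared with the free continuation it may have lost some of its rightmost neighbors and gained $K$, and neither change raises its next opinion. In the free continuation it has at most $\frac{10}9w$ neighbors, and at least $\frac9{10}w$ of these have been shifted. Hence
\begin{equation}
\label{eq_last}
  \tilde x_w(2)\le x_w(2)-\frac4{5\ell},\qquad\text{and}\qquad \tilde x_w(2)\le x_w(2)-\frac3\ell\quad\text{for the large pile.}
\end{equation}
Recall that $0\le x_w(2)\le\eta w_2\le\frac1{10}$. Put $\kappa=0$ if $w\le\nu/\sqrt\ell$, and $\kappa=x_w(2)$ otherwise. In the first case $\eta w_2\le1/(90\ell)$, so in both cases $\tilde x_w(2)\le\kappa$.

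We claim that $\tilde x_{w+1}(2)>1+\kappa$. Since $e_1\ge1$, we have $\tilde x_{w+1}(1)=x_{w+1}(1)\in(1,\frac{11}{10}]$. Let $V$ be the set of agents beyond $w$ that are neighbors of $w+1$ at time $1$. They are pairwise neighbors, and Step~(1) has not affected them. We first show
\begin{equation}
\label{eq_V}
  \sum_{j\in V}(x_j(1)-1-\kappa)\ge-b.
\end{equation}
This is clear for $\kappa=0$, so let $w>\nu/\sqrt\ell$. Consider the same sum with $x_j(2)$ in place of $x_j(1)$. It has at most $w_2-w$ terms with $j\le w_2$, each at least $-\frac{11}{10}$. A negative term with $j>w_2$ is at least $-\kappa$ and belongs to a neighbor of $w$ at time $2$, so there are at most $e_2$ of these. By (\ref{eq_b}) the sum at time $2$ is at least
$$
  -\frac{11}{10}\cdot\frac b7-2\eta^2w_2^3\ge-\frac b2.
$$
The energy drops by at most $\nu^2/\ell^3\le b^2$. So the sums at times $1$ and $2$ differ by at most $b/2$ by Proposition~\ref{prop_energy}, and (\ref{eq_V}) follows.

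In the controlled system agent $w+1$ has no neighbor in $A'$ at time $1$. Apart from $V$ and the pile it thus has at most $b$ neighbors, all with positive opinions. The differences between the opinions of all its neighbors and $1+\kappa$ add up to at least $-b-\frac{11}{10}b+\frac9{10}\cdot3b>0$. This proves the claim, and $w$ and $w+1$ are disconnected at time $2$.

\medskip\noindent\textbf{Step (3):} The last step is free. If we took the small pile, then at time $2$ the set $A$ is a connected component inside $[-\frac1{10},\frac1{10}]$, and it freezes. Suppose that we took the large pile. It moves $K$ at least as far to the right as the small pile would have done, so $K$ lies in $[-1-\frac3\ell,-\frac12]$ at time $1$. All of $A'$ lies in $[-\frac1{10},-\frac3\ell]$ and hence consists of neighbors of $K$. So at time $2$ the opinion of $K$ is at least
$$
  -1-\frac3\ell+\frac25\cdot\frac{w-b}\nu\ge-1-\frac3\ell+\eta w_2\ge\tilde x_w(2)-1,
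$$
where we used (\ref{eq_last}). Thus $K\cup A$ is a connected component inside an interval of length $1$, and it freezes. We have used at most $\lceil10b\rceil+\lceil3b\rceil\le15b$ placements.
\end{proof}

\begin{theorem}
\label{thm_placements}
For $1\le k\le n$ we have $h(n,k)\in O\big((n/k)^3+n(n/k)^{3/2}\big)$. In particular, $h(n,k)\in\Theta((n/k)^3)$ for $1\le k\le n^{1/3}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma_blocks} and consider a block of $\nu$ agents in $[\alpha,\beta]$. Whenever Lemma~\ref{lemma_cut_placements} is applicable we use it, and otherwise we let four free steps pass. If the right pile of the lemma lies beyond $\beta$, then the agents beyond $w_1$ are in $(1,2]$ at time $2$, in the normalized coordinates, and the whole block is frozen at time $3$. So until the last application no opinion exceeds $\beta$.

Each application settles $w_1$ further agents and advances the front by more than $1$. So there are $O(\ell)$ applications, with at most $15\nu/\ell$ placements in total. The energy of the block starts at most at $\nu^2$, and by Proposition~\ref{prop_energy} the placements add at most $30\nu^2/\ell\le\nu^2$. Hence at most $2\ell^3$ of our groups of four free steps lower the energy by more than $\nu^2/\ell^3$. Every other group advances the front by more than $\eta$ or finishes the block. The time is therefore in $O(\ell^3+\ell/\eta)=O(\ell^3+\nu\ell^{3/2})$. Again we take $\ell=Cn/k$. For $k\le n^{1/3}$ we have $n(n/k)^{3/2}\le(n/k)^3$, and Lemma~\ref{lemma_copies} gives the matching lower bound.
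\end{proof}

Some additional term is needed for larger $k$. Our example has the shape of the dumbbell in \cite{WH}: each of two heavy end clusters is attached to a long chain by a single agent. We analyze it by means of the tensions of \cite{YG} and, as in that paper, let the outer parts of the chain travel along with the ends. The attachment of an end only survives if the tension there is almost constant. To keep it so, we insert heavy clusters, called \emph{shields}, which delay the effect of the contraction in the middle.

Let $\rho=5000k$, let $s$ be a large power of two with $s^2\le\rho$, and put
$$
  \sigma=3\rho s^2,\qquad v=\rho s^3,\qquad W=\rho s^4.
$$
Asymptotic notation in the construction refers to $s\to\infty$, uniformly in $\rho$. We list the weights of the clusters from left to right. A \emph{ramp} is the sequence
$$
  1,\ \sigma,\quad 2,\ 2\rho s^2,\quad 4,\ \rho s^2,\quad 8,\ \tfrac12\rho s^2,\quad\dots,\quad 4s^2,\ \rho.
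$$
The \emph{bar} $B_L$ consists of a ramp, then $2L-1$ clusters with the alternating weights $4s^2,\rho,\dots,4s^2$, and then a reversed ramp. Its \emph{middle part} consists of the $2L$ gaps between the two ramps. The whole configuration is
$$
  W,\ B_{s^3},\ v,\ \dots,\ B_{s^3},\ v,\quad B_{s^4},\quad v,\ B_{s^3},\ \dots,\ v,\ B_{s^3},\ W,
$$
with $s/4$ shields of weight $v$ on each side. Finally, we replace the two outermost weights $\sigma$ by $\sigma'=(1-1/s)\sigma$. For large $s$ there are at most $11\rho s^4$ agents.

Number the clusters $0,\dots,r$ and let $a_i$ be their weights. In the graph $G$ each cluster is adjacent to itself, to its predecessor and to its successor. In addition, the two single agents next to a shield are adjacent. Let $d_i$ be the total weight adjacent to cluster $i$, and let $\mu_i=a_id_i$. While the influence graph is $G$, a free step is given by the stochastic matrix $P$ with $P_{ii'}=a_{i'}/d_i$ for adjacent $i,i'$. It satisfies $\mu_iP_{ii'}=\mu_{i'}P_{i'i}$. The \emph{tensions} of a vector $y\in\mathbb{R}^{r+1}$ are
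\begin{equation}
\label{eq_tension}
  F_j(y)=\sum_{\substack{i\le j<i'\\ i,i'\text{ adjacent}}}a_ia_{i'}(y_{i'}-y_i)=\sum_{i\le j}\mu_i(Py-y)_i,\qquad 0\le j<r.
\end{equation}
They determine the gaps $\delta_j=y_{j+1}-y_j$ and can be prescribed arbitrarily. Indeed, $\delta_j=F_j/(a_ja_{j+1})$, except for the two gaps at a shield $i$, where
\begin{equation}
\label{eq_shield}
  \delta_{i-1}=\frac{(v+1)F_{i-1}-F_i}{v(v+2)},\qquad\delta_i=\frac{(v+1)F_i-F_{i-1}}{v(v+2)}.
\end{equation}
For a path the next statement follows from \cite[Lemma 5.1]{YG}.

\begin{lemma}
\label{lemma_maximum}
For every $y$ we have $\max_j|F_j(Py)|\le\max_j|F_j(y)|$.
\end{lemma}
\begin{proof}
Fix $j$ and put $p_i=\sum_{i'\le j}P_{ii'}\in[0,1]$. The neighborhoods in $G$ are intervals of indices whose two ends weakly increase with $i$, so $p_i$ weakly decreases. By (\ref{eq_tension}), the symmetry of $\mu_iP_{ii'}$ and summation by parts,
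$F_j(Py)=\sum_ip_i\mu_i(Py-y)_i=\sum_{i<r}(p_i-p_{i+1})F_i(y)$.
\end{proof}

\begin{lemma}
\label{lemma_shields}
Let $s$ be sufficiently large and $t^*=\rho s^9/(1152\ln^2s)$. There is a vector $y(0)$ such that $y(t)=P^ty(0)$ has the following property for all $0\le t\le t^*$. If $|x_i-y_i(t)|\le\rho/(100d_i)$ for all $i$, then clusters with opinions $x_i$ have the influence graph $G$.
\end{lemma}
\begin{proof}
Define $u$ by $\mu_0u=(1-s^{-2})\sigma'$, so that $u\le3/(\rho s^6)$. Let the vector $U$ be equal to $u$ to the left of the middle part of $B_{s^4}$ and to $-u$ to the right of it, and let it decrease by $u/s^4$ across each gap of this middle part. By symmetry $\sum_i\mu_iU_i=0$. So by (\ref{eq_tension}) we can choose $y(0)$ with $Py(0)-y(0)=U$. Then $y(t+1)-y(t)=P^tU$. The gaps remain symmetric, and we only discuss the left half.

We first bound all tensions. In the left half the shields contribute $\frac s4v(v+2)$ to $\sum\mu_i$, the ramps $O(s\sigma^2)$, and the remaining clusters of the bars $O(s^4\rho^2)$. Together this is $\mu_0(\frac1{4s}+O(s^{-3}))$. So every $F_j(y(0))$ lies between $\mu_0u$ and $\mu_0u(1+\frac1{4s}+O(s^{-3}))$. By Lemma~\ref{lemma_maximum} a tension changes in one step by at most $\max_j|F_j(U)|=4\rho s^2u/s^4\le12s^{-8}$. As $12s^{-8}t^*=o(\sigma/s)$, we obtain
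\begin{equation}
\label{eq_window}
  1-\frac2s\le\frac{F_j(y(t))}\sigma\le1-\frac1{2s}\qquad\text{for all $j$ and all }t\le t^*.
\end{equation}

At the end of the chain we need a finer estimate. Put $\theta=24\ln s/s$ and $R=s/(2\rho)$. Define a vector $\psi$ by $\psi_0=R/\theta$ and $F_j(\psi)=(1+\theta)^m$, where $m$ is the number of shields in the left half with index at most $j$. By (\ref{eq_shield}) the vector $\psi$ is increasing. Across the middle part of a bar $B_{s^3}$ it grows by $R$ times the tension there. So its value at the $m$th shield is at least $\psi_0(1+\theta)^m$. At the last shield $i^*$ of the left half we get $\psi_{i^*}\ge s^3\psi_0$. For $i<i^*$ the entry $(P\psi-\psi)_i$ vanishes, except at the $m$th shield, where it is at most $\theta(1+\theta)^m/v^2$, and at $i=0$, where it is $1/\mu_0\le\theta/v^2$. Since $\theta^2/(Rv^2)=1/t^*$, this shows
$$
  (P\psi)_i\le(1+1/t^*)\psi_i\qquad\text{for }i<i^*.
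$$
The numbers $z_i(t)=u-(P^tU)_i$ lie in $[0,2u]$ and satisfy $z(t+1)=Pz(t)$. By induction on $t$ we have $z_i(t)\le2u(1+1/t^*)^t\psi_i/\psi_{i^*}$ for all $i$: this is trivial for $i\ge i^*$, and $z_i(0)=0$ for $i<i^*$. Hence $z_0(t)\le6u/s^3$ for $t\le t^*$. As $\mu_1/\mu_0=O(s^{-4})$, Equation~(\ref{eq_tension}) gives $F_1(y(t))=(1-s^{-2}+O(s^{-3}))\sigma'$.

Together with (\ref{eq_shield}) and (\ref{eq_window}) this describes all gaps of $y(t)$:
\begin{itemize}
\item The gap between an end cluster and its single agent is $(3+o(1))/s^2$. The gap on the other side of this agent is $1-(1+o(1))/s^2$.
\item The gap between a shield and either of its single agents is $(3+o(1))/s$. The gap on the other side of this agent lies in $[1-\frac2s,1-\frac1{2s}]$.
\item All other gaps are $\frac12$, $\frac34$ or $\frac38$ up to $o(1)$, and any two consecutive gaps inside a bar add up to at least $\frac98-o(1)$.
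\end{itemize}
The clusters that bound the gaps in the first two items have $d_i\ge\rho s^2$, so they deviate from $y(t)$ by at most $1/(100s^2)$. All clusters have $d_i\ge\rho$ and deviate by at most $1/100$. Thus $x$ is increasing, clusters adjacent in $G$ are within distance $1$, and $x_{i+1}-x_{i-1}>1$ unless $i$ is a shield.
\end{proof}

\begin{theorem}
\label{thm_lower}
There is a constant $c>0$ such that for $1\le k\le cn$ we have
$$
  h(n,k)\in\Omega\left(\Big(\frac nk\Big)^3+\frac{n\,(n/k)^{5/4}}{\log^2(n/k)}\right).
$$
\end{theorem}
\begin{proof}
The first term comes from Lemma~\ref{lemma_copies} and dominates for $k\le n^{3/7}$. So let $k>n^{3/7}$, and let $s$ be the largest power of two with $11\rho s^4\le n$. Then $s^4\le n/k\le\rho^2$, and $s$ is large if $c$ is small. We start from $y(0)$ and put the remaining agents so far away that they play no role up to time $t^*$.

Consider any control with at most $k$ placements, and let $\zeta(t)$ be the deviation of the opinions of the clusters from $y(t)$. We show by induction that the influence graph is $G$ for all $t\le t^*$. As long as this is so, we have
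$$
  |\zeta_i(t+1)-(P\zeta(t))_i|\le2q_i(t)/d_i,
$$
where $q_i(t)$ is the number of strategic neighbors of cluster $i$. Cliques of $G$ have at most three clusters, so $\sum_iq_i(t)\le6|S_t|$. By Jensen's inequality $P$ does not increase the norm $\|\zeta\|=(\sum_i\mu_i\zeta_i^2)^{1/2}$. As $a_i\le\sqrt{\mu_i}\le d_i$, we get $\|\zeta(t+1)\|\le\|\zeta(t)\|+12|S_t|$, and hence $a_i|\zeta_i(t)|\le12k$ for all $i$. Each cluster is adjacent to at most four clusters, so
$$
  |\zeta_i(t+1)|\le\frac{4\cdot12k+2k}{d_i}=\frac\rho{100d_i}.
$$
Lemma~\ref{lemma_shields} completes the induction. So the convergence time exceeds $t^*$, which is of order $k(n/k)^{9/4}/\log^2(n/k)$.
\end{proof}

\begin{corollary}
For fixed $\varepsilon>0$ the ratio $h(n,k)/g(n,k)$ tends to infinity with $n$, uniformly for $n^{3/7+\varepsilon}\le k\le cn$. To guarantee a convergence time in $O(n^2)$, the necessary and sufficient budget is $\Theta(n^{1/3})$, both in moves and in placements. For a convergence time in $O(n)$ it is $\Theta(n^{2/3})$ in moves, but $\Theta(n)$ in placements.
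\end{corollary}

The strategy with $9n$ strategic agents in \cite{Kurz} acts in one step only, so $h(n,9n)\le2$. Theorem~\ref{thm_lower} thus shows an abrupt transition: a constant factor in the number of placements makes the difference between a constant and a linear convergence time. By Theorem~\ref{thm_moves} there is no such transition for moves.

\section{Conclusion}
\label{sec_conclusion}

Up to constants, $k$ moves are worth exactly as much as dividing the population into $k$ independent parts of equal size. The same is true of $k$ placements for $k\le n^{1/3}$. Both strategies are explicit and look only four steps ahead.

We have not determined $h(n,k)$ for all larger $k$. The second terms in Theorems~\ref{thm_placements} and~\ref{thm_lower} differ by a factor $(n/k)^{1/4}\log^2(n/k)$, and the exponent of $k$ at which the cubic law ends is only known to lie between $1/3$ and $3/7$. Our upper bound inspects nothing but the vicinity of the front, while the lower bound depends on the whole chain, so an improvement may require a more global argument.

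Our strategies may use a number of strategic agents of order $k$ at once. It would be interesting to know the trade-off when this number is limited as well. One may also let the strategic agents follow the averaging rule between their moves, a variant mentioned in \cite{Kurz}. A placement can then be imitated by two moves, so the upper bound of Theorem~\ref{thm_placements} carries over, but we do not know whether the cubic law holds for all $k$. Finally, our proofs use the order of the real line throughout and do not cover opinions in higher dimensions.

\end{document}
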